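\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,paralist}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\myparagraph}[1]{\medskip\noindent\textbf{#1.}}
\newcommand{\sL}{\mathsf{L}}
\newcommand{\sG}{\mathsf{G}}
\newcommand{\sM}{\mathsf{M}}
\newcommand{\sX}{\mathsf{X}}
\newcommand{\br}{\mathord{|}}
\newcommand{\bbN}{\mathbb{N}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\relu}{\mathsf{ReLU}}
\newcommand{\trrelu}{\mathsf{TrReLU}}
\newcommand{\logic}{\mathsf{GandLP^2}}
\newcommand{\NOT}{\mathsf{not}}
\newcommand{\capa}{\mathsf{cap}}
\newcommand{\out}{\mathrm{out}}
\newcommand{\inc}{\mathrm{in}}

\title{A trichotomy for graph neural networks\\ with global and local sum aggregation}
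\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study satisfiability of graph neural networks (GNNs) with rational weights, sum aggregation, and $\relu$ or truncated $\relu$ activations, over finite colored graphs without self-loops. Benedikt, Lu, Perry and Tan recently proved that the problem is decidable if all activations are truncated and no layer mixes local aggregation with global readout. Here we classify all arrangements of local, global and mixed layers. An \emph{architecture} gives the order of these layers and the places where truncation occurs; it restricts neither the width nor the number of layers that do not aggregate. Over undirected graphs, and over directed graphs with aggregation in both directions, every architecture falls into one of three explicit classes. In the first, satisfiability is decidable. In the second it is undecidable, but can be decided up to an arbitrarily small relative perturbation of the weights, chosen separately at each node. In the third it cannot be decided even up to some fixed perturbation.

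Mixing alone does not lead to the third class. An architecture belongs to it exactly when it has a global readout and, before its last aggregation, two local aggregations with no truncation between them. For example, $\relu$ graph classifiers with a final readout are in the first class with one round of message passing, and in the third with two. We also determine which architectures have decidable satisfiability when only outgoing edges are aggregated.
\end{abstract}

\section{Introduction}\label{sec:intro}

The basic verification problem for a graph neural network is \emph{satisfiability}: does the network accept some node of some graph? For the sum-aggregation GNNs of Barcel\'o et al.~\cite{barcelo}, it is closely tied to two-variable logics with Presburger quantifiers~\cite{percentage}, and the answer depends on the operations allowed. With \emph{local aggregation} (sums over neighbors) and truncated $\relu$ activations, satisfiability is decidable~\cite{blt,nunn}. It becomes undecidable if we add \emph{global readout} (sums over all nodes), and also if we pass to the ordinary $\relu$ while aggregating in both edge directions~\cite{blt}. Networks with readout are also undecidable over graphs with real-valued labels~\cite{saelzerlange}, and decidable when all arithmetic takes place in a finite domain~\cite{quantized}.

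Benedikt, Lu, Perry and Tan~\cite{blpt} recently found a decidable case of a different kind. They proved decidability of $\logic$, a logic with both local and global Presburger quantifiers in which no single inequality uses both. It follows that satisfiability is decidable for truncated GNNs that are \emph{non-mixing}, meaning that each layer is purely local or purely global. So decidability depends on how the operations are arranged in layers. This raises two questions. Which arrangements are decidable, in particular when some or all layers use the ordinary $\relu$? And when an arrangement is undecidable, is this only because it can test huge counts for exact equality, or does undecidability survive small errors in the weights?

Our main contribution answers both questions, for GNNs with rational weights, sum aggregation and $\relu$ or truncated $\relu$ activations, over finite colored graphs. We describe an architecture by a word over $\sL$ (local), $\sG$ (global) and $\sM$ (mixed), with a bar wherever the features are truncated. Theorem~\ref{thm:main} divides these words into three classes, illustrated in Table~\ref{table:examples}. \emph{Tame} architectures are decidable. \emph{Intermediate} ones are undecidable, but decidable up to any relative perturbation of the weights at each node. \emph{Wild} ones remain undecidable under a fixed perturbation.

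\begin{table}[ht]
\centering\small
\begin{tabular}{l|c|c|c}
 & tame & intermediate & wild\\ \hline
truncated, non-mixing & all~\cite{blpt} & & \\
truncated, mixed & $\sM$ & $\sM\br\sM$, $\sM\br\sM\br\sM$, \dots & \\
$\relu$, local & $\sL$, $\sL\sL$ & $\sL^k$ ($k\ge3$) & \\
$\relu$, final readout & $\sL\sG$ & & $\sL^k\sG$ ($k\ge2$)\\
$\relu$, readouts first & $\sG^k$, $\sG\sL$ & $\sG\sM$, $\sG\sG\sL$, $\sG\sL\sL$ & $\sG\sL^k$ ($k\ge3$)\\
$\relu$, mixed & $\sM$ & $\sM\sM$ & $\sM^k$ ($k\ge3$)
\end{tabular}
\caption{Examples over undirected graphs. Over directed graphs the only change in the table is that $\sG\sL$ is intermediate.}
\label{table:examples}
\end{table}

The theorem says precisely how far the non-mixing class can be enlarged. Each readout may be replaced by any number of consecutive untruncated readouts, and the network may end with an untruncated local layer followed by an arbitrary layer. Apart from one further family over undirected graphs, no other architecture is decidable. Once perturbations are allowed, however, the boundary moves elsewhere. Truncated GNNs can then be verified whether or not they mix. The remaining obstacle is a global readout together with the passing of unbounded local counts from node to node.

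Our exact decision procedures use the theorem of~\cite{blpt} and the decidability of Presburger arithmetic with one parameter~\cite{bgw,ms} as black boxes. The main additional steps are a collapse of iterated readouts to linear constraints, encodings of multiplication that need only two or three aggregations, a simulation of counter machines that tolerates accumulating error, and a way to round graph summaries with real entries to actual graphs.

\section{GNNs, their architectures, and our main results}\label{sec:results}

\myparagraph{Networks}
Graphs are finite and nonempty, and have no self-loops or parallel edges. They carry a finite list of \emph{colors}, which are sets of nodes and may overlap. We treat directed and undirected graphs together. A \emph{direction} $\rho$ is $\out$ or $\inc$ in the directed case, while in the undirected case there is just one direction. We write $N_\rho(v)$ for the set of neighbors of $v$ in direction $\rho$.

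\begin{definition}[GNN, satisfiability]
A GNN is a sequence of $k$ layers. On a graph with node set $V$, the vector $\xi^0(v)$ is the $0/1$ encoding of the colors of $v$, and layer $\ell$ computes the \emph{features}
\begin{equation}\label{eq:layer}
\xi^\ell(v)=\sigma\Bigl(C\,\xi^{\ell-1}(v)+\sum_\rho A_\rho\sum_{u\in N_\rho(v)}\xi^{\ell-1}(u)+R\sum_{u\in V}\xi^{\ell-1}(u)+b\Bigr).
\end{equation}
Each layer has its own rational matrices $C,A_\rho,R$ and vector $b$, whose entries are the \emph{weights}. It also has its own activation $\sigma$, applied coordinatewise, which is $\relu(a)=\max(0,a)$ or $\trrelu(a)=\min(1,\max(0,a))$. The GNN \emph{accepts} $v$ if its \emph{output} at $v$, the first coordinate of $\xi^k(v)$, is at least $1/2$. It is \emph{satisfiable} if it accepts some node of some graph.
\end{definition}

This is the model of~\cite{blpt} with $\relu$ also allowed. All features are non-negative. We call the node at which acceptance is tested the \emph{root}.

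\myparagraph{Architectures}
A layer is an \emph{$\sL$-layer} if $R=0$, a \emph{$\sG$-layer} if every $A_\rho$ is $0$, and \emph{pointwise} if it is both. Every layer is an \emph{$\sM$-layer}. The letters $\sL,\sM$ are \emph{local}, and the letters $\sG,\sM$ are \emph{global}.

\begin{definition}[Block, architecture, segment]
A \emph{block} is a nonempty word over $\{\sL,\sG,\sM\}$. An \emph{architecture} is a nonempty sequence of blocks, written $w=w_1\br\cdots\br w_r$. A GNN \emph{has architecture $w$} if its layers can be cut into $r$ consecutive \emph{segments} such that:
\begin{compactitem}
\item segment $i$ consists of one \emph{marked} $\sX$-layer for each letter $\sX$ of $w_i$, in order, with any number of pointwise layers before, between and after them;
\item every segment except the last ends in a layer with activation $\trrelu$.
\end{compactitem}
\end{definition}

Pointwise layers account for the feed-forward networks that are usually placed between aggregations. An architecture without bars describes ordinary $\relu$ networks. The non-mixing GNNs of~\cite{blpt} have architectures in which every block is $\sL$ or $\sG$. Below, $\sG^+$ is the set $\{\sG,\sG\sG,\dots\}$.

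\begin{definition}[Tame, relaying, wild, intermediate]\label{def:classes}
An architecture is \emph{tame} if one of the following holds.
\begin{compactitem}
\item[(T1)] Every non-final block is in $\{\sL\}\cup\sG^+$, and the final block is in $\{\sL,\sM,\sL\sL,\sL\sG,\sL\sM\}\cup\sG^+$.
\item[(T2)] Graphs are undirected, every non-final block is in $\sG^+$, and the final block is $\sG\sL$.
\end{compactitem}
An architecture is \emph{relaying} if, after its last letter is erased, some block has two occurrences of local letters. It is \emph{wild} if it is relaying and has a global letter, possibly the last one. It is \emph{intermediate} if it is neither tame nor wild.
\end{definition}

No tame architecture is relaying, so the three classes are disjoint.

\myparagraph{Perturbations}
For $a,a'\ge0$ we say that $a$ is \emph{within a factor $\lambda$} of $a'$ if $a\le\lambda a'$ and $a'\le\lambda a$.

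\begin{definition}[$\varepsilon$-computation, $\varepsilon$-verifier]
An \emph{$\varepsilon$-computation} of a GNN on a graph follows~\eqref{eq:layer}, except that at each node each weight may be multiplied by its own factor from $[(1+\varepsilon)^{-1},1+\varepsilon]$. The GNN is \emph{$\varepsilon$-satisfiable} if some $\varepsilon$-computation on some graph accepts a node. An \emph{$\varepsilon$-verifier} for $w$ is an algorithm that halts on every GNN of architecture $w$, answers ``yes'' if the GNN is satisfiable, and answers ``no'' if it is not $\varepsilon$-satisfiable.
\end{definition}

Thus ``no'' certifies that the given network is unsatisfiable, while ``yes'' means that a slightly perturbed computation accepts. This is a relative-error analog of the $\delta$-complete procedures of Gao, Avigad and Clarke~\cite{gao}.

\begin{theorem}[Trichotomy]\label{thm:main}
Consider either directed or undirected graphs, and let $w$ be an architecture.
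\begin{compactenum}
\item If $w$ is tame, satisfiability of GNNs of architecture $w$ is decidable.
\item If $w$ is intermediate, satisfiability is undecidable, but $w$ has an $\varepsilon$-verifier for every rational $\varepsilon>0$.
\item If $w$ is wild, then for some rational $\varepsilon>0$ it has no $\varepsilon$-verifier. In particular, satisfiability is undecidable.
\end{compactenum}
The algorithms in the first two items are uniform in $w$ and $\varepsilon$.
\end{theorem}

\myparagraph{The outgoing-only variant}
A GNN over directed graphs is \emph{outgoing-only} if $A_\inc=0$ in every layer. For this variant we classify the exact problem; the proof is in Appendix~\ref{app:out}.

\begin{theorem}\label{thm:out}
Satisfiability of outgoing-only GNNs of architecture $w$ is decidable if and only if one of the following holds:
\begin{compactenum}[(a)]
\item $w$ has no global letter;
\item $w$ satisfies (T1);
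\item every non-final block is in $\{\sL,\sM\}\cup\sG^+$, and the final block is in $\{\sL,\sM,\sG\sL\}\cup\sG^+$.
\end{compactenum}
\end{theorem}

\section{High-level proof outline}\label{sec:outline}

We begin with two observations. First, every feature of a GNN, on every graph, is a multiple of $1/D$, where $D$ is the product of the denominators of the weights. So, as in~\cite{blt}, a truncated layer has finitely many possible values. Call the vector that enters a segment at a node the \emph{input} of that segment, and call the tuple of the inputs of all segments the \emph{type} of the node. We can compute a finite set $T$ that contains all types.

Second, say that $w'$ \emph{dominates} $w$ if $w'$ is obtained from $w$ by inserting letters into blocks, inserting new blocks, deleting bars, and changing letters to $\sM$. A GNN of architecture $w$ then becomes one of architecture $w'$ if we insert layers that copy features. Indeed, $\relu$ preserves all features, while $\trrelu$ preserves the inputs of segments and does not affect acceptance. So undecidability passes from $w$ to $w'$.

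The proof has four parts.

\myparagraph{Tame architectures}
We define the inputs of the segments in $\logic$. Consecutive readouts produce polynomials of high degree, but the only multiplier that appears is the number of nodes. Since this number bounds all the other counts, the signs of the polynomials are determined by linear inequalities (Section~\ref{sec:collapse}). A final block $\sL\sM$ amounts to counting edges, and a final block $\sG\sL$ to multiplying by a single parameter (Section~\ref{sec:tame}).

\myparagraph{Undecidability}
Every other architecture dominates one from a short list. For all members of the list but one, we encode Diophantine equations (Section~\ref{sec:dioph}). The exception is wild.

\myparagraph{Wild architectures}
We simulate a counter machine along a path, storing the value $c$ as a degree $g^c$. Each step may introduce a constant factor of error, and these errors accumulate. A clock forces $g$ to exceed the total error (Section~\ref{sec:wild}).

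\myparagraph{Verifiers}
When the architecture is not wild, we describe a witness by boundedly many numbers. We let the large integers among them range over the reals, solve the resulting polynomial constraints, and round (Section~\ref{sec:verifiers}).

\myparagraph{Results that we use}
The logic $\logic$ has two variables, and unary and binary predicates. It is closed under Boolean connectives, guarded quantification, and quantification of formulas with one free variable. It also has \emph{local} and \emph{global Presburger quantifiers}
\[
\sum_i\lambda_i\cdot\#_y[\gamma_i(x,y)\wedge\varphi_i(x,y)]\ge\delta
\qquad\text{and}\qquad
\sum_i\lambda_i\cdot\#_y[\varphi_i(y)]\ge\delta,
\]
where $\lambda_i,\delta$ are integers, $\gamma_i$ is an atom containing both variables, and $\#_y$ counts the satisfying elements $y$.

\begin{theorem}[\cite{blpt}]\label{thm:blpt}
It is decidable whether a $\logic$ sentence has a finite model in which no binary relation has a self-loop.
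\end{theorem}

\begin{theorem}[\cite{bgw}; see also {\cite[Theorem 3]{ms}}]\label{thm:param}
Consider Boolean combinations of inequalities that have integer coefficients and are linear in $d,x_1,\dots,x_m$ and the products $dx_1,\dots,dx_m$. It is decidable whether such a formula has an integer solution.
\end{theorem}

We also use the decidability of the first-order theory of the real field~\cite{tarski}, and the fact that a Presburger-definable subset of $\bbN^m$ is effectively a finite union of \emph{linear sets} $\{\mathbf b+\sum_j\mu_j\mathbf p_j\mid \mu_j\in\bbN\}$, with $\mathbf b,\mathbf p_j\in\bbN^m$~\cite{gs}.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

A \emph{cell} is a set defined by a Boolean combination of linear inequalities with rational coefficients. A function is \emph{piecewise linear} if its domain splits into finitely many cells, on each of which it is a rational affine map. Such functions are effectively closed under composition. A layer is a piecewise linear function of the features of the node and of the sums in~\eqref{eq:layer}. We write $[\varphi]$ for the $0/1$ truth value of $\varphi$.

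\subsection{Iterated readouts collapse to linear constraints}\label{sec:collapse}

Fix a finite set $S$ of rational input vectors and a sequence of $\sG$-layers, some of which may be pointwise. Let $x\in\bbN^S$ give the number of nodes with each input, and put $n=\sum_sx_s\ge1$. The features of a node with input $s$ are given by $\xi^0(s,x)=s$ and
\[
\xi^\ell(s,x)=\sigma\Bigl(C\,\xi^{\ell-1}(s,x)+R\sum_{s'\in S}x_{s'}\,\xi^{\ell-1}(s',x)+b\Bigr).
\]
We use this definition even when $x_s=0$.

\begin{lemma}[Collapse]\label{lem:collapse}
For all $\ell$ and all $s,s'\in S$:
\begin{compactenum}[(a)]
\item the difference $\xi^\ell(s,x)-\xi^\ell(s',x)$ lies in a computable finite set that does not depend on $x$;
\item for each coordinate $i$ and rational $c$, the set $\{x\mid\xi^\ell_i(s,x)\ge c\}$ is a computable cell.
\end{compactenum}
\end{lemma}

\begin{proof}
The term with $R$ is the same for $s$ and $s'$, and both activations are $1$-Lipschitz. So a layer multiplies the maximum norm of the difference by at most $\|C\|_\infty$. The difference therefore has computably bounded norm and denominators, which gives (a).

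For (b), call $p(x)=\sum_{j=0}^rn^jp_j(x)$ an \emph{$n$-polynomial} if each $p_j$ is a rational affine function. We show by induction on $r$ that $\{x\mid p(x)\ge0\}$ is a computable cell. This is a carry argument, similar to the division method used in~\cite{bgw}. The case $r=0$ is clear. For $r\ge1$, scale $p$ so that all coefficients are integers. Since $0\le x_s\le n$ and $n\ge1$, we can compute $H$ with $|p_j(x)|\le Hn$ for all $j$ and $x$. The terms with $j<r$ then add up to at most $rHn^r$ in absolute value. So on the cell $|p_r(x)|>rH$, the sign of $p$ is the sign of $p_r$. Elsewhere $p_r(x)=c$ for one of the integers $|c|\le rH$. On that cell $n^rp_r(x)=n^{r-1}\cdot cn$, where $cn$ is affine in $x$, and the induction hypothesis applies.

It remains to show, by induction on $\ell$, that there is a computable finite partition into cells on each of which every coordinate of every $\xi^\ell(s,\cdot)$ is an $n$-polynomial. This is clear for $\ell=0$. Given the partition for $\ell-1$, fix $s_0\in S$. By (a) and the previous paragraph, we can refine it so that each $\Delta_s=\xi^{\ell-1}(s,x)-\xi^{\ell-1}(s_0,x)$ is constant on each cell. Then
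\[
\sum_sx_s\,\xi^{\ell-1}(s,x)=n\cdot\xi^{\ell-1}(s_0,x)+\sum_sx_s\Delta_s
\]
is a vector of $n$-polynomials, and so is the argument of $\sigma$. Refining once more, by comparing each coordinate of that argument with $0$ and $1$, completes the step.
\end{proof}

\subsection{Deciding tame architectures}\label{sec:tame}

\begin{proposition}\label{prop:tame}
Satisfiability is decidable for GNNs with a tame architecture.
\end{proposition}

\begin{proof}
\emph{Case (T1).} We view a graph as a structure with edge relation $E$. In the undirected case we add the guarded sentence saying that $E$ is symmetric.

For each segment and each possible input $s$, we compute a $\logic$ formula $\varphi_s$ that defines the nodes with that input. For the first segment it is a conjunction of literals. Suppose that we have these formulas for a non-final segment. If its block is $\sL$, then for each fixed input at $u$, the result of the segment at $u$ is a piecewise linear function of the numbers
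\[
\delta_{\rho,s}(u)=\bigl|\{u'\in N_\rho(u)\mid\varphi_s(u')\}\bigr|.
\]
The preimage of each of the finitely many possible results is a cell, which is expressed by local Presburger quantifiers. If the block is in $\sG^+$, Lemma~\ref{lem:collapse}(b) gives the same conclusion with global Presburger quantifiers. This yields the formulas for the next segment. If the final block is in $\sG^+$, the same lemma defines the set of accepted nodes, and Theorem~\ref{thm:blpt} applies.

The other final blocks are dominated by $\sL\sM$, so we treat that one. Let $f(u)$ be the vector that enters the marked $\sM$-layer. As above, we can partition the nodes into definable sets $\psi_1,\dots,\psi_p$, on each of which $f(u)$ is an affine function of the numbers $\delta_{\rho,s}(u)$. Name the root $v$ by a new unary predicate that is required to have one element. The sets $\{v\}$, $N_\rho(v)$ and $V$ are then definable. If $U$ is one of them, $\sum_{u\in U}f(u)$ is a fixed linear combination of the numbers
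\[
|U\cap\psi_i|\qquad\text{and}\qquad\sum_{u\in U\cap\psi_i}\delta_{\rho,s}(u).
\]
The second of these is the number of $E$-pairs between two definable sets. The output at $v$ is piecewise linear in the sums of $f$. Hence acceptance is a Boolean combination of linear inequalities in sizes of definable sets and in such edge counts.

To remove the edge counts we allow additional elements. Let a new predicate $\mathsf{Node}$ hold on the graph nodes. Require $E$ and the root to lie inside it, and relativize all formulas so far to it. For the number of $E$-pairs from a set $\alpha$ to a set $\beta$, take a new unary predicate $Q$ and a new binary predicate $F$, and state that:
\begin{compactitem}
\item $Q$ is disjoint from $\mathsf{Node}$, and $F(x,y)$ implies $\alpha(x)\wedge Q(y)$;
\item every element of $Q$ has exactly one $F$-predecessor;
\item every $x$ in $\alpha$ satisfies $\#_y[F(x,y)]=\#_y[E(x,y)\wedge\beta(y)]$.
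\end{compactitem}
These are $\logic$ sentences. They force $|Q|$ to equal the edge count, and every graph can be extended to satisfy them. Acceptance is now expressed by global Presburger quantifiers, and Theorem~\ref{thm:blpt} applies.

\emph{Case (T2).} Let $x_s$ be the number of nodes with color vector $s$. All layers before the final segment are $\sG$-layers. By Lemma~\ref{lem:collapse}(b), we can split the vectors $x$ into cells on which the input of the final segment depends only on $s$. On such a cell, the one remaining global sum is linear in $x$. So the vector $f(s,x)$ that enters the marked $\sL$-layer is piecewise linear in $x$.

Try each color vector $s_0$ for the root. By Lemma~\ref{lem:collapse}(a), we can refine the cells so that $f(s_0,x)$ is affine and each $\Delta_s=f(s,x)-f(s_0,x)$ is constant. Let the root have $y_s$ neighbors with color vector $s$, and put $d=\sum_sy_s$. Its neighbor sum is
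\begin{equation}\label{eq:gl}
d\cdot f(s_0,x)+\sum_sy_s\Delta_s.
\end{equation}
A pair $(x,y)$ arises from a graph exactly when $0\le y_s\le x_s-[s=s_0]$ for all $s$, since a star with isolated nodes realizes it. Acceptance is a Boolean combination of inequalities linear in $d$, $x$, $y$ and $dx$. So Theorem~\ref{thm:param} applies.
\end{proof}

\subsection{From Diophantine equations to short architectures}\label{sec:dioph}

\begin{lemma}\label{lem:patterns}
An architecture that is not tame dominates one of
\[
\sM\br\sX,\quad\sL\sG\br\sX,\quad\sG\sL\br\sX,\quad\sL\sL\br\sX\quad(\sX\in\{\sL,\sG\}),\qquad\sG\sM,\quad\sG\sG\sL,
\]
or it dominates $\sG\sL$ in the directed case, or $\sL\br\sG\sL$ in the undirected case.
\end{lemma}

\begin{proof}
Erase the last letter. If some nonempty block is now outside $\{\sL\}\cup\sG^+$, it has $\sM$, $\sL\sG$, $\sG\sL$ or $\sL\sL$ as a subsequence, and the erased letter supplies $\sX$. Otherwise the non-final blocks are as in (T1), and the final block consists of one letter preceded by nothing, by $\sL$, or by a word in $\sG^+$. As (T1) fails, it is $\sG^j\sM$ or $\sG^j\sL$ with $j\ge1$. Unless it is $\sG\sL$, it dominates $\sG\sM$ or $\sG\sG\sL$. If it is $\sG\sL$ and graphs are undirected, the failure of (T2) gives an earlier block $\sL$.
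\end{proof}

\myparagraph{Conventions}
In this subsection and the next, the neighbors of a node in a directed graph are its out-neighbors and in-neighbors together, counted with multiplicity, unless we say otherwise. We describe witnesses as undirected graphs. To obtain directed ones, orient the edges at the root away from it and the others arbitrarily. For a color $U$, we write $\#U(u)$ for the number of neighbors of $u$ in $U$, and $\#\#U(u)$ for the sum of $\#U(u')$ over the neighbors $u'$ of $u$.

The features of the networks below are natural numbers. A $\relu$ layer can keep the current features and append the sums available to it. Pointwise layers can compute the truth value of any Boolean combination of linear inequalities between features, because $[\alpha\le\beta]=\relu(1-\relu(\alpha-\beta))$ for integers $\alpha,\beta$. Colors and truth values can be carried across bars.

A \emph{square system} is a set of linear equations, with integer coefficients, in $z_1,\dots,z_m$ and $q_1,\dots,q_m$. A \emph{solution} is an assignment in $\bbN$ that satisfies the equations and has $q_i=z_i^2$ for all $i$. Since $2ab=(a+b)^2-a^2-b^2$, solvability is undecidable by Matiyasevich's theorem~\cite{matiyasevich}. In each lemma below we fix a square system and build a GNN that is satisfiable exactly when the system is solvable.

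The first reduction is the double counting that underlies the undecidability results of~\cite{percentage,blt}. The second obtains, for one specific architecture, the undecidability of local $\relu$ networks shown in~\cite{blt}.

\begin{lemma}\label{lem:mix}
Satisfiability is undecidable for $\sM\br\sX$, $\sL\sG\br\sX$ and $\sG\sL\br\sX$, where $\sX\in\{\sL,\sG\}$.
\end{lemma}

\begin{proof}
Each of the three first blocks gives a node both its local and the global color counts. Use colors $Z_i,Q_i$. A node is \emph{good} if, for each $i$, it has $\#Q_i=|Z_i|$ in case it lies in $Z_i$, and $\#Z_i=1$ in case it lies in $Q_i$. If all nodes are good, counting the edges between $Z_i$ and $Q_i$ gives $|Q_i|=|Z_i|^2$.

In the first block, the root tests the equations on $z_i=|Z_i|$ and $q_i=|Q_i|$. If $\sX=\sG$, it then tests that all nodes are good. If $\sX=\sL$, it also tests in the first block that it is good and has $|V|-1$ neighbors, and then tests that all its neighbors are good; in the directed case it uses out-neighbors for both. Given a solution, we obtain an accepted graph from $z_i$ disjoint stars with $z_i$ leaves, for each $i$, and an uncolored root joined to all their nodes.
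\end{proof}

\begin{lemma}\label{lem:lll}
Satisfiability is undecidable for $\sL\sL\br\sL$.
\end{lemma}

\begin{proof}
Use colors $P_i,Z_i,Y_i$. A node is \emph{good} if the following holds for each $i$. If it is not in $Z_i$, then $\#Y_i=0$. If it is in $Z_i$, then exactly one of its neighbors has $\#P_i>0$, and $\#Y_i=\#\#P_i$. The first block computes this. At the root $v$ it also tests that $\#Z_i=\#P_i$, and that the equations hold for $z_i=\#P_i(v)$ and $q_i=\#\#Y_i(v)$. The last block tests that all neighbors of $v$ are good.

Suppose that $v$ is accepted and has a neighbor $u\in Z_i$. Then $z_i>0$, so $v$ is the one neighbor of $u$ with $\#P_i>0$, and $\#Y_i(u)=z_i$. There are $z_i$ such neighbors, so $q_i=z_i^2$. Conversely, given a solution, attach to an uncolored root $z_i$ leaves of color $P_i$ and $z_i$ children of color $Z_i$, and give each of these children $z_i$ leaves of color $Y_i$.
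\end{proof}

In the next cases no edge away from the root matters. The root can multiply color counts by two different numbers, and Kronecker substitution shows that two multipliers are enough.

\begin{lemma}\label{lem:two}
Satisfiability is undecidable for $\sG\sM$ and $\sG\sG\sL$, and for $\sG\sL$ over directed graphs.
\end{lemma}

\begin{proof}
Take unknowns $d$, $B$, $z_i$ and $p_{ij}$ over $\bbN$, for $1\le i,j\le m$. Require $B\ge2$, $z_i<B$, $p_{ij}<B^2$, and
\[
d=B^{2m}+\sum_{j=1}^mz_jB^{2(j-1)},\qquad
dz_i=z_iB^{2m}+\sum_{j=1}^mp_{ij}B^{2(j-1)}.
\]
Since $z_iz_j<B^2$, uniqueness of expansions in base $B^2$ forces $p_{ij}=z_iz_j$. Any tuple $z$ extends to a solution if $B$ is large enough. Add the equations of the square system, with $q_i=p_{ii}$. Now evaluate $B^2$ and the two polynomials by Horner's rule, naming each intermediate value and each product $dz_i$. The resulting system is solvable exactly when the square system is. It consists of linear constraints and equations of the forms $y'=By$ and $y'=dy$. In any solution every unknown is at most $dB$, because each is at most $d$ or at most some $dz_i$.

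For directed $\sG\sL$, let $d$ and $B$ be the out-degree and the in-degree of the root, and let every other unknown be the size of its own color. The $\sG$-layer gives these sizes to all nodes. Summing a size $y$ over the out-neighbors and over the in-neighbors yields $dy$ and $By$, so the root can test the system. Any solution is realized on a large enough graph.

For $\sG\sM$ and $\sG\sG\sL$, let $d$ be the degree of the root (its out-degree in the directed case). Let every other unknown, including $B$, be the size of its own color, and put $n=|V|$. After the first readout, a global sum yields $ny$ and a local sum yields $dy$, for each size $y$. Both architectures provide these two sums. The root tests $n=dB$, which implies $d\ge1$, and it tests $y'=By$ in the equivalent form $dy'=ny$. A solution is realized on $n=dB$ nodes, since $d<n$, all unknowns are at most $n$, and colors may overlap.
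\end{proof}

With a single multiplier, Theorem~\ref{thm:param} gave decidability in case (T2). One truncated local layer at the start destroys this. The reason is that local constraints on graphs without parallel edges can impose non-semilinear conditions on color counts, as observed in~\cite{analysis}. We use the \emph{prequadratic} conditions $c\le aa'$ of~\cite{givan}.

\begin{lemma}\label{lem:lgl}
Satisfiability is undecidable for $\sL\br\sG\sL$ over undirected graphs.
\end{lemma}

\begin{proof}
Consider three colors $P,P',Q$. Suppose that every node in $P$ has $\#Q=\#P'$, and every node in $Q$ has $\#P=1$. Then
\[
|Q|=\sum_{u\in P}\#Q(u)=\sum_{u\in P}\#P'(u)\le|P|\cdot|P'|.
\]
Conversely, any sizes with $|Q|\le|P|\cdot|P'|$ occur: choose $|Q|$ edges between disjoint sets $P$ and $P'$, and for each of them attach a $Q$-leaf to its endpoint in $P$. The first block tests these local conditions. The $\sG$-layer counts the violations and the colors. Using fresh colors each time, we can thus impose any linear equations and any inequalities $c\le aa'$ on unknowns represented by color sizes.

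Let $d$ be the degree of the root. Besides the equations of the square system, we require for each $i$
\[
z_i+\bar z_i=d,\qquad q_i\le z_iz_i,\qquad r_i\le z_i\bar z_i,\qquad s_i\le\bar z_i\bar z_i,\qquad q_i+2r_i+s_i=d(z_i+\bar z_i).
\]
The final $\sL$-layer supplies $d$ and the last product. That product equals $z_i^2+2z_i\bar z_i+\bar z_i^2$, so all three inequalities are tight, and $q_i=z_i^2$. Conversely, given a solution, choose $d\ge\max_iz_i$. Realize the required sizes by disjoint gadgets, and add an uncolored star with $d$ leaves whose center is the root.
\end{proof}

\subsection{Simulating counter machines under perturbation}\label{sec:wild}

A \emph{two-counter machine} has a finite set of instructions with a successor relation $t\to t'$. For each counter $c_j$, $j\in\{1,2\}$, an instruction has a guard, $c_j=0$ or $c_j>0$, and an effect in $\{-1,0,1\}$. The effect $-1$ requires the guard $c_j>0$. There is an initial instruction $t_0$ with no predecessor, and some instructions are final. The machine \emph{halts} if there is a path from $t_0$ to a final instruction along which, starting with both counters at $0$, every guard holds when it is reached. Halting is undecidable~\cite{minsky}. By counting steps modulo $3$, we may assume that $t\to t'$ excludes $t'\to t$.

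Fix a machine. We use the colors $W$ and $P$, the colors $Z_j$ and $Y_j$ for $j\in\{1,2\}$, and for each instruction $t$ the colors $t,P_{t,0},P_{t,1},P_{t,2}$. We say that $W$ \emph{owns} $P$, that $Z_j$ owns $Y_j$, and that $t$ owns each $P_{t,j}$. A node is \emph{active} if it has one of the colors $Z_j$ or $t$. A node is \emph{stray} if it is active and has no neighbor in $W$, or if it has a neighbor of some owned color but lacks the color of the owner. At a node of color $t$ we abbreviate
\[
a_j=\#P_{t,j},\qquad a'_j=\sum_{t\to t'}\#\#P_{t',j}.
\]
Here $a_0$ is the clock, $a_1$ and $a_2$ encode the counters, and $a'_j$ is meant to be the value of $a_j$ at the next step. Each condition below applies to the nodes named in parentheses.
\begin{compactitem}
\item[C1.] (All nodes) $|W|=1$.
\item[C2.] (Color $W$) $1\le\#t_0$.
\item[C3.] (Active nodes) $\#W=1$ and $\#\mathrm{stray}\le0$.
\item[C4.] (Color $Z_j$) $\#Y_j=\#\#P$.
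\item[C5.] (Color $t$) $a_0\le\#\#P$. For $j\in\{1,2\}$, we require $a_j\le1$ if the guard is $c_j=0$, and $\#\#P\le a_j$ otherwise. If $t=t_0$, then also $6\le a_0$, $a_1=1$ and $a_2=1$.
\item[C6.] (Color $t$, not final) $\sum_{t\to t'}\#t'=1$ and $6a_0\le a'_0$. For $j\in\{1,2\}$, depending on the effect of $t$ on $c_j$, we require
\[
0:\ a'_j=a_j;\qquad +1:\ \#Z_j=a_j,\ \#\#Y_j=a'_j;\qquad -1:\ \#Z_j=a'_j,\ \#\#Y_j=a_j.
\]
\end{compactitem}
An equation stands for two inequalities. An inequality $\alpha\le\beta$ \emph{holds weakly} if $\alpha\le\frac32\beta$. Both sides are natural numbers, so conditions of the forms $\alpha\le0$, $\alpha\le1$ and $1\le\alpha$ hold whenever they hold weakly.

\begin{lemma}\label{lem:machine}
If the machine halts, some graph satisfies C1--C6 at all nodes. Conversely, if in some graph $W=\{v\}$ and C1--C6 hold weakly at $v$ and all its neighbors, then the machine halts.
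\end{lemma}

\begin{proof}
Let $t_0\to\cdots\to t_r$ be a shortest halting run, and put $g=6^{r+1}$. Take a path $v_0,\dots,v_r$ in which $v_s$ has color $t_s$. Attach leaves to $v_s$ so that $a_0=6^{s+1}$ and $a_j=g^{c_j}$, where $c_1,c_2$ are the counter values when $t_s$ is reached. Attach to $v_s$ as many $Z_j$-nodes as C6 prescribes, each with $g$ leaves of color $Y_j$. Finally add a node of color $W$ with $g$ leaves of color $P$, and join it to all active nodes. No node is stray, and $\#\#P=g$ at every active node. As $t_{s-1}$ is not a successor of $t_s$, we have $a'_j(v_s)=a_j(v_{s+1})$ for $s<r$. All conditions follow.

For the converse, put $g=\#P(v)$, and call the active neighbors of $v$ \emph{checked}. Let $u$ be checked. By C3 it has no stray neighbor. So its active neighbors are adjacent to $v$, and are checked as well. Also, $v$ is the only neighbor of $u$ that can have neighbors in $P$, so $\#\#P(u)=g$. Likewise only neighbors in $Z_j$ contribute to $\#\#Y_j(u)$. Applying C4 to them, we find that
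\begin{equation}\label{eq:mult}
\#\#Y_j(u)\text{ is within a factor }\tfrac32\text{ of }g\cdot\#Z_j(u).
\end{equation}

We construct a path of instructions $t_0\to t_1\to\cdots$ and checked nodes $v_s$ of color $t_s$. The invariant is that the guards before $t_s$ are true, and that at $v_s$
\[
a_0\ge4^{s+1},\qquad a_j\text{ is within a factor }4^s\text{ of }g^{c_j}\quad(j=1,2),
\]
where $c_1,c_2$ are the counter values when $t_s$ is reached. By C2 and C5 there is a suitable $v_0$.

Given $v_s$, condition C5 yields $g\ge\frac23a_0>2\cdot4^s$. If $c_j\ge1$, then $a_j\ge g/4^s>2$, so $a_j\le1$ does not hold weakly. If $c_j=0$, then $a_j\le4^s<g/2$, so $g\le a_j$ does not hold weakly. Hence the guards of $t_s$ are true.

Suppose that $t_s$ is not final. By C6 there is exactly one pair consisting of a neighbor $v_{s+1}$ and a color $t_{s+1}$ of that neighbor with $t_s\to t_{s+1}$. The node $v_{s+1}$ is checked. No neighbor of $v_s$ is stray, so $a'_j(v_s)=a_j(v_{s+1})$. By C6 we have $a'_0\ge4a_0$. By C6 and~\eqref{eq:mult}, $a'_j$ is within a factor $(3/2)^3<4$ of $g^ea_j$, where $e$ is the effect of $t_s$ on $c_j$. So the invariant holds at $v_{s+1}$.

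Since $4^s<g$ at every step, the construction stops, and it can only stop at a final instruction.
\end{proof}

\begin{proposition}\label{prop:wild}
A wild architecture $w$ has no $\varepsilon$-verifier for some rational $\varepsilon>0$.
\end{proposition}

\begin{proof}
Put $\NOT(a)=\relu(1-10a)$. On natural numbers this is the test for zero, so $\NOT$ and addition express Boolean connectives of any fan-in. Given a machine, we build a GNN of architecture $w$ as follows; marked layers that are not mentioned just copy features.

Choose two local letters in one block, neither of which is the last letter of $w$. The first computes the counts $\#U$. A constant number of pointwise layers then determine whether the node is stray. The second computes the counts $\#\#U$ and $\#\mathrm{stray}$. The last global letter of $w$ computes $|W|$. For each inequality $\alpha\le\beta$ that applies to a color $U$, as soon as both sides are available, pointwise layers compute the \emph{alarm}
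\[
\NOT\bigl(\NOT(\relu(\alpha-\beta))+\NOT(U)\bigr).
\]
For C1 the summand $\NOT(U)$ is omitted. Only colors and alarms are carried across bars. The output is $\NOT(\Sigma)$, where $\Sigma$ is defined as follows. If the last letter of $w$ is global, $\Sigma$ is the sum of the alarms for C2--C6 over all nodes, plus the root's alarms for C1. If it is $\sL$, then $\Sigma$ is the sum of all alarms at the root and its neighbors, plus $\NOT(W)$ at the root.

If the machine halts, then on the graph of Lemma~\ref{lem:machine} every alarm is $0$ in the exact computation, and the node in $W$ is accepted.

The number of layers has a bound $k$ that depends only on $w$. Choose a rational $\varepsilon>0$ with $(1+\varepsilon)^k\le1.1$, and consider an $\varepsilon$-computation. Call a feature of layer $\ell$ \emph{stable} if its exact value is a natural number and its computed value is within a factor $(1+\varepsilon)^\ell$ of it. Colors and constants are stable. Stability is preserved by sums with natural coefficients, by $\NOT$, and by truncation of features with exact value $0$ or $1$. Hence the colors, the features $\NOT(U)$, and all the counts in C1--C6 are stable.

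Suppose that $\alpha\le\beta$ applies at a node and does not hold weakly. Then $\alpha\ge1$ and $\beta<\frac23\alpha$. The computed value of $\relu(\alpha-\beta)$ is at least
\[
\alpha/1.1-1.1\cdot\tfrac23\alpha\ge0.17.
\]
Applying $\NOT$ to it gives exactly $0$, since $1.1-1.7/1.1<0$. The computed value of $\NOT(U)$ is also $0$. So the alarm is within a factor $1+\varepsilon$ of $1$, and it stays at least $1/1.1$ when it is copied, truncated, or added to other non-negative features. If it is included in $\Sigma$, the output is $0$. The same holds if $\Sigma$ includes $\NOT(W)$ and the root is not in $W$.

Therefore an accepting $\varepsilon$-computation gives the hypothesis of the second part of Lemma~\ref{lem:machine}, and the machine halts. An $\varepsilon$-verifier for $w$ would thus decide halting.
\end{proof}

When $w$ ends in $\sG$, the exact output of this network is the same at all nodes. So the result also holds for GNNs that classify whole graphs.

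\subsection{Verifiers for architectures that are not wild}\label{sec:verifiers}

Fix a GNN with $k$ layers and a rational $\varepsilon>0$. Choose an integer $K\ge1$ such that $\lambda=1+1/K$ satisfies $\lambda^2\le1+\varepsilon$, and let
\[
\bbR_K=\{0,1,\dots,K\}\cup[K,\infty).
\]
This set contains $\bbN$ and is definable in the real field. For $r\in\bbR_K$, both $\lfloor r\rfloor$ and $\lceil r\rceil$ are within a factor $\lambda$ of $r$.

We use perturbations in only one way. In an $\varepsilon$-computation, a node can replace any coordinate of a neighbor sum or of the global sum by a number within a factor $1+\varepsilon$ of it, by rescaling the corresponding column of $A_\rho$ or $R$.

\myparagraph{Architectures that are not relaying}
Let $\ell^*$ be the last marked layer. Call a layer $\ell<\ell^*$ \emph{early local} if one of its matrices $A_\rho$ is nonzero. If the architecture is not relaying, an early local layer is preceded in its segment only by $\sG$-layers. So \emph{in any given graph, nodes of the same type enter an early local layer with the same features}. These features may be unbounded, and in later layers nodes of one type may differ arbitrarily. We will replace features by averages over boundedly many classes of nodes.

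\begin{definition}[Summary]
A \emph{summary} has a finite set of \emph{classes}, including a root class $0$, and a type $\tau(c)\in T$ for each class $c$. It assigns non-negative numbers $n_c$ and $e_{cc'}$, vectors $h^\ell_c$ for $0\le\ell<\ell^*$, and vectors $h^\ell_0$ for $\ell^*\le\ell\le k$.
\end{definition}

Here $n_c$ stands for the size of class $c$, and $e_{cc'}$ for the number of ordered pairs in $c\times c'$ that are edges. Let $e^\rho_{cc'}$ be $e_{c'c}$ if $\rho=\inc$, and $e_{cc'}$ otherwise. Put
\[
\delta^\rho_{c,\tau}=\sum_{c':\,\tau(c')=\tau}e^\rho_{cc'}/n_c,\qquad\capa_{cc'}=n_c\,(n_{c'}-[c=c']).
\]
These are the average degrees and the numbers of available pairs. Consider the following constraints.
\begin{compactitem}
\item[S1.] $n_0=1$ and all $n_c\ge1$. In the undirected case, $e_{cc'}=e_{c'c}$ and $e_{cc}$ is even.
\item[S2.] Every $\delta^\rho_{c,\tau}$ is in $\bbR_K$.
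\item[S3.] $e_{cc'}\le\capa_{cc'}$ whenever $\min(n_c,n_{c'})\le K$.
\item[S4.] $e_{cc'}\le\capa_{cc'}$ for all $c,c'$.
\item[S5.] $h^0_c$ is the color vector in $\tau(c)$. The other $h^\ell_c$ satisfy~\eqref{eq:layer}, with neighbor sums $\sum_{c'}(e^\rho_{cc'}/n_c)h^{\ell-1}_{c'}$ and global sum $\sum_{c'}n_{c'}h^{\ell-1}_{c'}$; no sums occur for $\ell>\ell^*$. If $\ell$ is early local, $h^{\ell-1}_c$ depends only on $\tau(c)$. The first coordinate of $h^k_0$ is at least $1/2$.
\end{compactitem}
Constraints S1--S3 are Presburger conditions on the integers $(n,e)$, since S2 and S3 split into finitely many linear cases. This is the reason for listing S3 separately from S4. Below, $\deg^\rho_\tau(u)$ is the number of nodes of type $\tau$ in $N_\rho(u)$.

\begin{claim}\label{clm:summary}
If the GNN is satisfiable, it has a summary that satisfies S1--S5, in which $n$ and $e$ are integers and the number of classes is computably bounded.
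\end{claim}

\begin{proof}
Let $v$ be an accepted node of some graph. Put two nodes in the same class if they agree on:
\begin{compactitem}
\item their type, and all the numbers $\min(K,\deg^\rho_\tau)$;
\item membership in $\{v\}$ and in each $N_\rho(v)$;
\item for each coordinate of each layer, which of $(-\infty,0]$, $(0,1]$ and $(1,\infty)$ contains the argument of the activation.
\end{compactitem}
The number of classes is computably bounded. Let class $0$ be $\{v\}$, let $n$ and $e$ be the true counts, and let $h^\ell_c$ be the average of $\xi^\ell$ over $c$. Then S1--S4 hold.

For S5, the global sums are correct by the definition of averages. At an early local layer, $\xi^{\ell-1}$ is constant on each type, so the neighbor sum in S5 is the average over $c$ of the true neighbor sums. The activation is affine on each of the three intervals, so it commutes with averaging over a class. This gives the equations for $\ell<\ell^*$. Each $N_\rho(v)$ is a union of classes, so the neighbor sums for class $0$ at layer $\ell^*$ are the true ones. The remaining layers are pointwise.
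\end{proof}

The next claim uses edge switching, a standard tool for degree sequences that is also used in~\cite{blpt}.

\begin{claim}\label{clm:balance}
Suppose that integers $(n,e)$ satisfy S1 and S4. Then there is a graph with these class sizes and edge counts in which, when each node is given the type of its class, $\deg^\rho_\tau(u)\in\{\lfloor\delta^\rho_{c,\tau}\rfloor,\lceil\delta^\rho_{c,\tau}\rceil\}$ for all $u$ in class $c$.
\end{claim}

\begin{proof}
By S1 and S4 some graph has these counts. Choose one that minimizes $\sum_{u,\rho,\tau}\deg^\rho_\tau(u)^2$. Suppose that $u$ and $u'$ are in the same class and $\deg^\rho_\tau(u)\ge\deg^\rho_\tau(u')+2$. Then some node $z\ne u'$ of type $\tau$ lies in $N_\rho(u)\setminus N_\rho(u')$. Move the end of the corresponding edge from $u$ to $u'$. This creates no loop or parallel edge, and it preserves $e$ and the degrees of $z$. It lowers $\deg^\rho_\tau(u)$ by one and raises $\deg^\rho_\tau(u')$ by one, contradicting minimality. So the degrees within a class differ by at most one, and their average is $\delta^\rho_{c,\tau}$.
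\end{proof}

\begin{proposition}\label{prop:norelay}
An architecture that is not relaying has an $\varepsilon$-verifier.
\end{proposition}

\begin{proof}
Enumerate the sets of typed classes within the bound of Claim~\ref{clm:summary}. For each, write the integer solutions of S1--S3 as a finite union of linear sets. For each linear set, substitute $(n,e)=\mathbf b+\sum_j\mu_j\mathbf p_j$ into S4 and S5. Ask whether the result has a solution with all $\mu_j\in\bbR_K$ and with real vectors $h^\ell_c$. This is a sentence about the real field, so it can be decided. Answer ``yes'' if one of these sentences is true. By Claim~\ref{clm:summary}, this happens for every satisfiable GNN.

Conversely, take a real solution $(n,e,h)$. Round every $\mu_j$ up. This gives integers $(n',e')$ in the same linear set, so they satisfy S1--S3. As $\mathbf b$ and the $\mathbf p_j$ are non-negative, $n\le n'\le\lambda n$ and $e\le e'\le\lambda e$ entrywise.

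Rounding may violate S4. To repair it, put $e''_{cc'}=\min(e'_{cc'},\capa'_{cc'})$, where $\capa'$ is computed from $n'$. Since $e\le\capa\le\capa'$, we still have $e\le e''\le\lambda e$. The pair $(n',e'')$ satisfies S4. It satisfies S1 because $\capa'$ is symmetric with an even diagonal. It also satisfies S2. Indeed, if $e''_{cc'}<e'_{cc'}$, then $n'_c,n'_{c'}>K$ by S3. In that case $e''_{cc'}/n'_c$ and $e''_{cc'}/n'_{c'}$ are both at least $K$, so every average degree that has changed is still at least $K$.

Apply Claim~\ref{clm:balance} to $(n',e'')$. Give each node of class $c$ the colors $h^0_c$ and the vectors $h^\ell_c$. We compare the sums in this graph with those in S5.
\begin{compactitem}
\item Global sums are within a factor $\lambda$, because $n\le n'\le\lambda n$.
\item Each ratio $(e'')^\rho_{cc'}/n'_c$ is within a factor $\lambda$ of $e^\rho_{cc'}/n_c$. So the neighbor sums of the root at layer $\ell^*$ are within a factor $\lambda$.
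\item By the previous item, S2 and Claim~\ref{clm:balance}, each $\deg^\rho_\tau(u)$ with $u$ in class $c$ is within a factor $\lambda^2$ of the original $\delta^\rho_{c,\tau}$. At an early local layer the summands depend only on the type, so all neighbor sums there are within a factor $\lambda^2$.
\end{compactitem}
Rescaling columns therefore gives an $\varepsilon$-computation that agrees with $h$ at all nodes before layer $\ell^*$, and at the root from then on. It accepts the root.
\end{proof}

\myparagraph{Architectures without a global letter}
To complete the classification we need one more case. Here the bounded description of a witness is a tree.

\begin{proposition}\label{prop:local}
An architecture without a global letter has an $\varepsilon$-verifier.
\end{proposition}

\begin{proof}
Consider rooted colored trees of depth at most $k$, with oriented edges in the directed case. A \emph{$\kappa$-labeling} gives each node $u$ non-negative vectors $h^0(u),\dots,h^k(u)$ such that:
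\begin{compactitem}
\item $h^0(u)$ is the color vector of $u$, and the output at the root is at least $1/2$;
\item at each node of depth less than $k$, the equations~\eqref{eq:layer} hold after each coordinate of each neighbor sum is replaced by a suitable number within a factor $\kappa$ of it.
\end{compactitem}
A $(1+\varepsilon)$-labeling yields an accepting $\varepsilon$-computation. Use the rescaled columns at nodes of depth less than $k$, and the original weights elsewhere. By induction on $\ell$, the computation agrees with $h^\ell$ at all nodes of depth at most $k-\ell$.

Suppose that the GNN accepts a node $v$. Form the tree of walks from $v$ of length at most $k$, where edges may be traversed in either direction but the same edge is not used twice in a row. Tree edges keep their original orientation. Labeling each walk with the features of its endpoint gives a $1$-labeling.

We thin out this tree. At a given node, let the vector $y_i$ list all labels of the $i$th child, in coordinates reserved for the direction of its edge, with zeros elsewhere. Let $m$ be the dimension of these vectors, which depends only on the GNN, and put $y=\sum_iy_i$. Call $i$ \emph{light} if $y_i\le y/(mK)$ in every coordinate. At most $m^2K$ indices are not light; give each of them multiplicity $\mu_i=1$. By Carath\'eodory's theorem for cones, the sum of the light vectors is a non-negative combination of at most $m$ of them. Round these coefficients up to integers $\mu_i$, and give the other light indices multiplicity $0$. Then
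\[
y\le\sum_i\mu_iy_i\le y+m\cdot y/(mK)=\lambda y.
\]
Replace the $i$th child by $\mu_i$ identical copies of its recursively thinned subtree. The result has a $\lambda$-labeling. It is described by a \emph{skeleton}, a colored tree of depth at most $k$ and branching at most $m^2K+m$, together with multiplicities on the edges of the skeleton and labels on its nodes.

There are finitely many skeletons. For each of them, the existence of multiplicities in $\bbR_K$ and of labels that meet the conditions for a $\lambda$-labeling is a sentence about the real field. In it, a neighbor sum counts the parent once and each child with its multiplicity. Answer ``yes'' if one of these sentences is true. We have shown that this happens if the GNN is satisfiable. Conversely, rounding up the multiplicities of a real solution changes each neighbor sum by a factor of at most $\lambda$. This gives a $\lambda^2$-labeling of an actual tree, so the GNN is $\varepsilon$-satisfiable.
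\end{proof}

\subsection{Putting it all together}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The first item is Proposition~\ref{prop:tame}. The third is Proposition~\ref{prop:wild}, since a decision procedure for satisfiability is an $\varepsilon$-verifier for every $\varepsilon$.

For the second item, let $w$ be intermediate. It dominates one of the architectures in Lemma~\ref{lem:patterns}. Among these, $\sL\sL\br\sG$ is wild, and the others are covered by Lemmas~\ref{lem:mix}--\ref{lem:lgl}. So satisfiability is undecidable for $w$. Since $w$ is not wild, either it is not relaying or it has no global letter. Proposition~\ref{prop:norelay} or Proposition~\ref{prop:local} then gives an $\varepsilon$-verifier.

All the algorithms take $w$ and $\varepsilon$ as part of their input. A division of the given GNN into segments with marked layers can be found by exhaustive search.
\end{proof}

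\section{Discussion}\label{sec:conc}

For GNNs with rational weights, sum aggregation and $\relu$ or truncated $\relu$ activations over colored graphs, we have found two boundaries. The boundary for exact verification runs close to the non-mixing class of~\cite{blpt}. The boundary for verification up to perturbation is given by a single pattern, relaying together with a readout.

Several features of the setting matter. Nodes carry colors: with real-valued labels, one local layer followed by a readout is already undecidable~\cite{saelzerlange}, whereas $\sL\sG$ is tame. The lower bounds use pointwise layers and networks of unbounded width. Perturbations may differ from node to node, and we do not know whether verifiers exist if all nodes must use the same perturbed weights.

We have not determined the complexity of the decidable cases. Nor have we classified architectures that prescribe the edge directions layer by layer, or the outgoing-only architectures that have $\varepsilon$-verifiers.

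\appendix

\section{Proof of Theorem~\ref{thm:out}: outgoing-only aggregation}\label{app:out}

In this appendix ``neighbor'' means out-neighbor, also in the notation $\#U$ and $\#\#U$.

\myparagraph{Decidability}
Satisfiability of outgoing-only GNNs with piecewise linear activations and no readout is decidable by~\cite[Theorem 6.20]{blt}. Self-loops are allowed there, but this makes no difference, since a witness can be unraveled into a tree. This gives (a). Case (b) follows from Proposition~\ref{prop:tame}.

For (c) we use the fact, exploited for the modal logic of~\cite{blpt}, that the out-neighborhoods of different nodes can be chosen independently. Consider an assignment of types from $T$ to the nodes that agrees with their colors. Let $x_\tau$ be the number of nodes of type $\tau$, and let $y_\tau(u)$ be the number of neighbors of $u$ of type $\tau$. For a fixed type of $u$, the result at $u$ of a segment $\sL$ or $\sM$ is piecewise linear in $(x,y(u))$. Segments in $\sG^+$ are covered by Lemma~\ref{lem:collapse}. By induction over the segments, the assignment is the true one exactly when every node $u$, of type $\tau$ say, has $(x,y(u))$ in a computable cell $C_\tau$.

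Call $y$ \emph{admissible} for $(x,\tau)$ if $(x,y)\in C_\tau$ and $0\le y_{\tau'}\le x_{\tau'}-[\tau=\tau']$ for all $\tau'$. There is a graph with counts $x$, and with a root of type $\tau_0$ and neighbor counts $y$, exactly when $y$ is admissible for $(x,\tau_0)$ and every $\tau$ with $x_\tau>0$ has some admissible vector. This is an existential Presburger condition. For a final block in $\{\sL,\sM\}\cup\sG^+$, acceptance is given by a cell in $(x,y)$. For the final block $\sG\sL$, the argument that led to~\eqref{eq:gl} shows that it is a Boolean combination of inequalities linear in $d$, $x$, $y$ and $dx$, where $d=\sum_\tau y_\tau$. In both cases Theorem~\ref{thm:param} applies.

\myparagraph{The remaining architectures}
Suppose that (a)--(c) all fail. Let $\sX$ range over $\{\sL,\sG\}$, and erase the last letter of $w$. Suppose first that some block now has at least two letters and is not in $\sG^+$. If this block has a global letter, then $w$ dominates some $\sL\sG\br\sX$ or $\sG\sL\br\sX$. If not, $w$ has a global letter after it or before it, so $w$ dominates $\sL\sL\br\sG$ or $\sG\br\sL\sL\br\sL$.

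Otherwise the non-final blocks are as in (c), and the final block consists of one letter preceded by $\sL$, by $\sM$, or by a word in $\sG^+$. In the first case some earlier block is $\sM$, because (b) fails. So $w$ dominates some $\sM\br\sL\sX$, some $\sM\sX$, $\sG\sM$, or $\sG\sG\sL$. We treat these architectures in turn, reducing from square systems except for $\sL\sL\br\sG$.

\begin{itemize}
\item $\sG\sM$ and $\sG\sG\sL$. The proof of Lemma~\ref{lem:two} uses only out-neighbors for these.

\item $\sL\sL\br\sG$. Use the network of Proposition~\ref{prop:wild} with out-neighbors. Its final readout tests C1--C6 at all nodes. The second part of the proof of Lemma~\ref{lem:machine} then goes through with every active node regarded as checked. For the first part, orient each edge of the witness in both directions.

\item $\sG\br\sL\sL\br\sL$. Use colors $W_i,P_i,Z_i,Y_i$. The first block tests that $W_i$ has a single node; let $z_i$ be the value of $\#P_i$ at that node. A node is \emph{$i$-linked} if it has a neighbor in $W_i$ and all its other neighbors have $\#P_i=0$. Such a node has $\#\#P_i=z_i$. A node is \emph{good} if, for each $i$, either it is outside $Z_i$ and has $\#Y_i=0$, or it is in $Z_i$, is $i$-linked, and has $\#Y_i=\#\#P_i$. The root tests that it is $i$-linked with $\#Z_i=\#\#P_i$ for each $i$, and that all its neighbors are good. It then has $\#\#Y_i=z_i^2$, and in the second block it tests the equations on $\#Z_i$ and $\#\#Y_i$. Given a solution, let the root point to $z_i$ nodes of color $Z_i$, each with $z_i$ leaves of color $Y_i$. Let the root and these nodes point to one $W_i$-node with $z_i$ leaves of color $P_i$.

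\item $\sG\sL\br\sX$. A node of out-degree $d$ is an \emph{$i$-witness} if $d=|Z_i|$ and $d\cdot|Z_i|=|Q_i|$. The first block computes this, and tests the equations on $z_i=|Z_i|$ and $q_i=|Q_i|$. The last block tests that the root aggregates over some $i$-witness, for each $i$. A solution is realized by adding uncolored witnesses and a root that points to them.

\item $\sL\sG\br\sX$. Call a node $u$ \emph{good} if $\#Y_i(u)=|Z_i|\cdot[u\in Z_i]$ for all $i$. If all nodes are good, then $\sum_u\#Y_i(u)=|Z_i|^2$. The first block computes goodness, and tests the equations on $|Z_i|$ and these sums. The last block verifies that all nodes are good, as in Lemma~\ref{lem:mix}. A solution is realized by stars with centers in $Z_i$ and leaves in $Y_i$, and an uncolored root that points to all other nodes.

\item $\sM\sX$ and $\sM\br\sL\sX$. The $\sM$-layer computes goodness as in the previous item. If $\sX=\sL$, it also tests $\#Z_i=|Z_i|$ at the root. So the set $U$ over which the last marked layer aggregates contains every $Z_i$. That layer tests that all nodes in $U$ are good, and computes $z_i=|U\cap Z_i|$ and $q_i=\sum_{u\in U}\#Y_i(u)=z_i^2$. The root tests the equations on these numbers. The same graph as in the previous item realizes a solution.
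\end{itemize}
This completes the proof of Theorem~\ref{thm:out}.

\end{document}
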